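# The Value of Adaptive Order in Sequential Price Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential price mechanism can use earlier purchases to decide whom to visit next. We determine, up to logarithmic factors, the worst-case loss from fixing the order in advance while keeping prices adaptive. For $n$ agents with independent and otherwise unrestricted combinatorial valuations, the loss is a factor $\tilde\Theta(n^{1/2})$ with item prices and $\tilde\Theta(n^{1/3})$ with bundle prices, for both expected welfare and expected revenue. For independent agents and mechanisms that sell to at most $k$ of them, the factor is $\Theta(\sqrt k)$. With correlated valuations, the factor for welfare is $\Theta(n)$. The upper bounds for independent agents come from general transformations of adaptive mechanisms into mechanisms with a static order. The lower bounds use valuations with complements.

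## 1 Introduction

One of the simplest ways to allocate goods is to approach agents one at a time and let each buy what she likes at posted prices. An agent makes a single choice and need not reason about anyone else. Pycia and Troyan (2023) give this simplicity a formal basis by showing that sequential choice from menus essentially captures strong obvious strategyproofness.

The designer of such a mechanism controls two things, the prices and the order of visits, and both can respond to earlier purchases. Brero, Eden, Gerstgrasser, Parkes, and Rheingans-Yoo (2021) propose learning both by reinforcement learning. To motivate this, they give small markets in which every welfare-optimal sequential price mechanism (SPM) must adapt its order. This happens even with independent valuations, where a purchase reveals nothing about the agents who remain.

Their examples leave open how much an adaptive order is worth. A mechanism with a static order can still skip agents, withhold items, and change every price after every visit. If this were always enough to come within a constant factor of the optimum, a designer could announce a schedule in advance and concentrate on pricing. Prophet inequalities justify that approach to welfare for several classes of valuations without complements. They do not settle the question for general valuations, where even the best adaptive mechanism can be far from the offline optimum.

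**Our Contribution.** Define the *order gap* of a market as the best performance with an adaptive order divided by the best performance with a static order. Both mechanisms have adaptive prices of the same kind. Under a standard tie-breaking rule (Section 2), we prove the following bounds on the worst-case gap.

| Valuations | Prices | Objective | Lower bound | Upper bound |
|---|---|---|---|---|
| independent | item | welfare or revenue | $\Omega(\sqrt n/\log n)$ | $O(\sqrt n)$ |
| independent | bundle | welfare or revenue | $\Omega((n/\log n)^{1/3})$ | $O((n\log n)^{1/3})$ |
| correlated | either | welfare | $\Omega(n)$ | $n$ |

Thus an adaptive order can be worth a polynomial factor even when there is nothing to learn about other agents. To our knowledge, no superconstant lower bound was previously known for independent agents.

The exponent depends on the pricing language. Bundle prices let a seller refuse exactly those purchases that would upset a prearranged schedule. An entropy argument shows that she can choose a schedule for which few refusals are needed. Item prices cannot always make these refusals.

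For independent agents, we also show that a uniformly random order recovers an $\Omega(1/\sqrt k)$ fraction of the value of any mechanism that sells to at most $k$ agents. In the worst case, no static order improves on this by more than a constant factor.

Our lower bounds use monotone valuations with complements, on polynomially many items. Our upper bounds are existence results, and we make no claim about their running time.

**Further Related Work.** The closest results are those of Brero et al. (2021). They show that adaptive order can be necessary for exact optimality (Propositions 3, 4, and 9 of the extended version), and that it is unnecessary for independent unit-demand agents, identical items, and static prices (Proposition 8). For $k$ identical items and independent unit-demand agents, Chakraborty et al. (2010) show that a fully static mechanism earns a $1-1/\sqrt{2\pi k}$ fraction of the optimal adaptive revenue.

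For independent XOS valuations, the welfare order gap is at most 2 by Feldman, Gravin, and Lucier (2015). For independent subadditive valuations and bundle prices it is constant, by Correa and Cristi (2023) together with the pricing reduction of Banihashem et al. (2024). For single-parameter agents under a downward-closed constraint, Rubinstein (2016) gives an $O(\log^2 n)$ prophet inequality, which is nearly tight (Rubinstein and Singla, 2026). Polynomial welfare gaps therefore cannot arise in these settings.

Other work makes different comparisons. Chawla et al. (2010) separate the best order from the worst by $\Omega(\log n/\log\log n)$. Ezra et al. (2023) and Ezra and Garbuz (2023) study the value of knowing an exogenous order. Adaptivity gaps in stochastic packing and probing (Dean, Goemans, and Vondrák, 2005; Gupta, Nagarajan, and Singla, 2017) concern policies that fix in advance what to insert or probe. Our static benchmark fixes only the order.

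Several ingredients of our proofs have precedents. Gupta et al. compare policies by sampling a path of the adaptive decision tree. Our square-root bound extends the block argument for selecting an increasing subsequence online (see Samuels and Steele, 1981). Spreading a bounded amount of information over many coordinates is familiar from parallel repetition (Raz, 1998) and correlation rounding (Raghavendra and Tan, 2012). Encoding inconsistent statements as conflicts follows Feige et al. (1996).

## 2 Preliminaries

**Economic Framework.** A market has agents $[n]$, with $n\ge2$, and indivisible items $[m]$. Agent $i$ has a random valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$, with $v_i(\emptyset)=0$ and finite expectations. The designer knows the joint distribution. Independence always means independence across agents.

Utilities are quasilinear. Among utility-maximizing bundles, an agent takes one of highest value, and remaining ties are resolved by a fixed order on bundles. The *value* of a mechanism is its expected welfare or its expected revenue, depending on the objective. Revenue never exceeds welfare.

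**Sequential Price Mechanisms.** In each round a mechanism selects an unvisited agent and offers a menu of bundles of unsold items at nonnegative prices. The empty bundle is always offered for free. The mechanism observes the purchase, which is final.

A *bundle-price mechanism* may use any such menu. An *SPM*, as in Brero et al., posts item prices and charges their sum. It withholds an item by giving it an infinite price.

**Definition 1 (Static order).** A mechanism has a static order if it draws the order of agents, possibly at random, before the first visit. Its menus may depend on the entire history. It may skip an agent by offering nothing.

**Decision Trees.** Suppose valuations are independent. After fixing a mechanism's random choices in a way that does not decrease its value, we can view it as a finite tree. An internal node $h$ specifies an agent and a menu. Each bundle $x$ purchased with positive probability $P(x\mid h)$ gives an edge $(h,x)$ to a child $hx$.

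The *reward* $r(h,x)$ of an edge is the price of $x$ for the revenue objective. For welfare, it is the agent's expected value for $x$ conditional on choosing it. The mechanism's value $W$ is the expected total reward on a path drawn according to $P$. We call this distribution on paths the *tree law*.

Call a tree *normalized* if every root-to-leaf path visits all $n$ agents and no subtree has value above $W$. By independence, every subtree is itself a mechanism. We can therefore pass to a subtree of largest value and append visits that offer nothing. This produces a normalized tree without decreasing the value or increasing the maximum number of buyers.

## 3 Characterization Results

We begin with item prices.

**Theorem 1.** *Suppose valuations are independent and the objective is welfare or revenue.*

*(a) If an SPM has value $W$ and never sells to more than $k\ge1$ agents, then some SPM with a uniformly random static order has value at least $W/(43\sqrt k)$. The same holds for bundle-price mechanisms. In particular, the order gap is at most $43\sqrt{\min\{n,m\}}$.*

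*(b) For all large $n$, there is a market with $O(n^5)$ items and monotone $\{0,1\}$-valued valuations in which an SPM has expected revenue $\Omega(n)$, while every static-order SPM has expected welfare $O(\sqrt n\log n)$.*

Allowing bundle prices changes the exponent.

**Theorem 2.** *Suppose valuations are independent and the objective is welfare or revenue.*

*(a) If a bundle-price mechanism has value $W$, then some static-order bundle-price mechanism has value at least $W/(256(n\ln n)^{1/3})$.*

*(b) For all large $n$, with $L=\lfloor(n/\ln n)^{1/3}\rfloor$, there is a market with $O(n^5)$ items and monotone $\{0,1\}$-valued valuations in which an SPM that sells to at most $L^2$ agents has expected revenue $\Omega(L^2)$, while every static-order bundle-price mechanism has expected welfare $O(L)$.*

Theorem 2(b), with $k=L^2$, shows that the factor $\sqrt k$ in Theorem 1(a) is optimal up to a constant for both kinds of prices.

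We prove the upper bounds in Section 4 and the lower bounds in Appendix A. In the lower bounds, each valuable bundle encodes a history of sales, and two bundles are disjoint only if their histories agree. The history determines a random set of agents who can be served next. An adaptive mechanism goes directly to these agents. A static order finds them scattered along its schedule.

Two things could help the static mechanism. It can invent parts of the history, and it can tailor its order to particular histories. We limit the first by bounding how much of the history affects the next set. We limit the second by showing that an order can be tailored to only a few histories, which real purchases soon leave.

Under correlation, an adaptive order can also be used to collect information. The welfare gap is then as large as it can be.

**Proposition 3.** *With correlated valuations and either kind of prices, the welfare order gap is at most $n$. There are markets with polynomially many items in which an SPM has expected revenue $\Omega(n)$ and every static-order bundle-price mechanism has expected welfare at most $4$.*

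*Proof.* For the upper bound, offer everything for free to the agent with the largest $\mathbb E[\max_x v_i(x)]$.

For the lower bound, take $n=2s+1$, adding an agent with zero valuation if an even number is wanted. One agent is a *guide*. A uniformly random set $J$ of $s$ other agents are *informants*, and the remaining $s$ are *customers*.

Let $d=\lceil n\log_2n\rceil$. Each customer has a list that contains each label in $\{0,1\}^d$ independently with probability $1/n$. With probability $1-(1-n^{-s})^{2^d}\ge1/2$, some label is on every list. Let $y$ be the first such label, or the zero string if there is none. The informants hold strings drawn uniformly subject to their XOR being $y$.

Create an item $(i,j,b)$ for each ordered pair of distinct agents and each $b\in[d]$, and put
$$B_i(u)=\{(i,j,b):j\ne i,\ u_b=0\}\cup\{(j,i,b):j\ne i,\ u_b=1\}.$$
For $i\neq j$, the bundles $B_i(u)$ and $B_j(u')$ are disjoint exactly when $u=u'$. Customer $i$ has value 1 if she receives a superset of $B_i(u)$ for some listed $u$, and value 0 otherwise.

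Each agent also has private pairs of items, one pair per bit of a message. The guide has value $1/n$ for any bundle containing the private items that spell $J$. Each informant likewise has value $1/n$ for the items that spell her string.

Using small positive prices, an SPM reads $J$ from the guide and then $y$ from the informants. It offers each customer $B_i(y)$ at total price $1/2$, earning at least $s/4$ in expectation.

Now fix a static order and condition on $J$. The guide and informants contribute at most 1. Any $s-1$ of the informants' strings are independent of the lists. So if the first satisfied customer precedes the last informant, her label lies on each later list with probability $1/n$. This case contributes at most 2 in expectation. Otherwise, all satisfied customers follow the last informant. Averaging over $J$, there are $s/(s+1)<1$ customers in those positions. ∎

## 4 From Adaptive to Static Order

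Both upper bounds follow a path through the adaptive tree, using real agents on some edges and inventing the other purchases.

**Replays.** A *replay* of a tree first draws an order of the agents. It keeps a pointer $g$, initially at the root, which it may move to a descendant at any time without reward.

On an agent's turn, the replay either skips her or selects a node $h$ that belongs to her in the subtree rooted at $g$. A bundle $x$ is then drawn from $P(\cdot\mid h)$. The replay may *accept*, collecting $r(h,x)$ and moving the pointer to $hx$, or *decline*, leaving the pointer at $g$.

**Lemma 4.** *For independent valuations, a replay with expected reward $R$ yields a static-order bundle-price mechanism of value at least $R$, with the same distribution of orders. If the tree is an SPM and the replay declines only empty bundles, it yields a static-order SPM.*

For welfare, the proof uses opportunity costs as prices, as in Banihashem et al. (2024).

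*Proof.* We maintain that every item actually sold is sold on the path from the root to the pointer. Hence the menu of any node at or below the pointer is available.

If only empty bundles are declined, offer the selected node's menu, withhold all other items, and follow the replay. By independence, purchases and expected rewards are as in the tree. This proves the second claim.

For the first claim, fix the order. Let $V_j(g)$ be the best expected replay reward from pointer $g$ when positions $j,\dots,n$ remain, with $V_{n+1}=0$. Since moving down is free, for $h$ at or below $g$ we have
$$\Delta(h,x):=V_{j+1}(g)-V_{j+1}(hx)\ge0.$$
Moreover,
$$V_j(g)=V_{j+1}(g)+\max_h\sum_xP(x\mid h)\bigl(r(h,x)-\Delta(h,x)\bigr)^+. \tag{1}$$
The maximum is over nodes of the $j$th agent at or below $g$. If there are none, it is zero and we skip her.

Otherwise choose a maximizing $h$. We offer some of the nonempty bundles that label its edges. A purchase of $x$ moves the pointer to $hx$, and no purchase leaves it at $g$. By backward induction, it suffices that the expectation of the objective collected, minus the decrease in $V_{j+1}$, is at least the sum in (1).

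For welfare, offer every such $x$ at price $\Delta(h,x)$. The quantity in question is then the agent's expected utility. If she would choose $x$ from the original menu, her utility is at least $(v(x)-\Delta(h,x))^+$. Jensen's inequality gives the bound.

For revenue, offer only the bundles with $r(h,x)>\Delta(h,x)$, at their original prices. An agent whose original choice remains on the menu still chooses it. Any other purchase contributes a positive amount $r(h,x)-\Delta(h,x)$. ∎

**Few Large Rewards.** The first replay works well when the reward is carried by few purchases.

**Lemma 5.** *In a normalized tree of value $W$, mark some edges with nonempty bundles. Suppose a random path has at most $k$ marked edges in expectation, where $k\ge1$, and that their expected total reward is $R$. There is a replay with a uniformly random order that declines only unmarked edges and has expected reward at least*
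$$\frac{R-W/4}{32\sqrt k}.$$

The proof is in Appendix B. It divides the tree into $O(\sqrt k)$ epochs, assigns agents to epochs at random, and makes at most one real sale per epoch. When an epoch has no sale, the pointer is moved so as to restore the tree law exactly. Errors therefore do not accumulate across epochs.

**Many Small Rewards.** The second replay decides in advance who will appear in a random subset of the rounds. It then steers the path so that this schedule comes true.

**Lemma 6.** *In a normalized tree, let $R$ be the expected total reward from edges of reward at most $\theta$. For each $\varepsilon\in[0,1]$, there is a replay with expected reward at least*
$$\varepsilon\left(\frac R4-\theta\varepsilon n\ln n\right).$$

*Proof.* Draw a path from the tree law, with nodes $h_t$, agents $i_t$, and purchases $x_t$ for $t\in[n]$. Independently, put each round into a set $T$ with probability $\varepsilon$. Let $Y=(i_t)_{t\in T}$, and define
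$$P_t(x)=P(x\mid h_t),\qquad Q_t(x)=\Pr[x_t=x\mid h_t,T,Y].$$

The replay samples only $(T,Y)$. Its order lists $Y$ first and then the other agents, whom it skips. It generates a path from the conditional law given $(T,Y)$, one round at a time:

- If $t\notin T$, it moves to a child drawn from $Q_t$.
- If $t\in T$, the agent at $h_t$ is the next agent of $Y$. The replay visits her at $h_t$ and accepts her bundle $x$ with probability $\min\{1,Q_t(x)/P_t(x)\}$. If it declines, it moves to a child drawn in proportion to $(Q_t-P_t)^+$.

In both cases the next edge has law $Q_t$. So $T$, $Y$, and the generated path have the joint law described at the start. Given $(h_t,T,Y)$ with $t\in T$, the expected reward in round $t$ is
$$\sum_x r(h_t,x)\min\{P_t(x),Q_t(x)\}. \tag{2}$$

For $a>0$ and $b\ge0$, put $\phi(a,b)=b\ln(b/a)-b+a$. Applying $\ln u\le u-1$ to $u=\sqrt{a/b}$ gives $\phi(a,b)\ge(\sqrt a-\sqrt b)^2$, which also holds at $b=0$. It follows that
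$$\min\{a,b\}\ge a/4-\phi(a,b).$$
Indeed, this is immediate if $b\ge a/4$, and otherwise the right side is nonpositive.

Let $\rho_t$ be the expected reward at $h_t$ from edges of reward at most $\theta$. Since $\phi\geq0$ and $\sum_x\phi(P_t(x),Q_t(x))=\mathrm{KL}(Q_t\|P_t)$, expression (2) is at least
$$\rho_t/4-\theta\,\mathrm{KL}(Q_t\|P_t). \tag{3}$$

The node $h_t$ already determines $i_1,\dots,i_t$. Thus (3) depends only on $h_t$ and the pairs $(s,i_s)$ with $s\in T$ and $s>t$. In particular, it is independent of the event $t\in T$. The expected total reward is therefore at least
$$\varepsilon\Bigl(R/4-\theta\sum_t\mathbb E\,\mathrm{KL}(Q_t\|P_t)\Bigr).$$
By the chain rule for mutual information,
$$\sum_t\mathbb E\,\mathrm{KL}(Q_t\|P_t)=\sum_t I(x_t;Y\mid x_1,\dots,x_{t-1},T)\le H(Y\mid T)\le\varepsilon n\ln n.\qquad∎$$

**Proof of Theorem 1(a).** Normalize the tree and mark every edge with a nonempty bundle. Then $R=W$. Lemmas 5 and 4 give value at least $3W/(128\sqrt k)\ge W/(43\sqrt k)$. ∎

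**Proof of Theorem 2(a).** Normalize the tree and assume $W>0$. Set $k=(n\ln n)^{2/3}$ and $\theta=W/k$. Mark the edges of reward above $\theta$. A path has at most $k$ of them in expectation.

If the marked edges carry expected reward at least $W/2$, Lemma 5 gives a replay with reward at least $W/(128\sqrt k)$. Otherwise apply Lemma 6 with $\varepsilon=k/(16n\ln n)$. The reward is at least
$$\varepsilon\left(\frac W8-\frac W{16}\right)=\frac{W}{256(n\ln n)^{1/3}}.$$
In either case Lemma 4 completes the proof. ∎

## 5 Conclusion

Adaptive prices cannot in general substitute for an adaptive order, even with independent agents. The worst-case loss has exponent $1/2$ for item prices and $1/3$ for bundle prices. For markets with complements, this gives a quantitative reason to let a learned policy choose the next agent, as Brero et al. do.

Several questions remain. Our bounds in terms of $n$ differ by logarithmic factors, and we do not know the right dependence on the number of items. Our lower-bound agents have exponentially many minimal valuable bundles, so it is natural to ask about agents with only a few. Finally, our transformations use conditional probabilities and value functions on the whole tree. It would be useful to have efficient versions that need only simulate the adaptive policy.

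## Appendix A: Omitted Proofs of Section 3

One construction gives both lower bounds. Market I proves Theorem 1(b), and market B proves Theorem 2(b). Throughout, $n$ is sufficiently large.

### A.1 The Two Markets

In market I, set $L=\lfloor\sqrt n\rfloor$ and $D=1$. In market B, set $L=D=\lfloor(n/\ln n)^{1/3}\rfloor$. In both, set
$$p=\frac{8LD}{n},\qquad \alpha=\frac{16(D+\ln n)}{pn},\qquad d=\lceil4\log_2n\rceil+1,\qquad q=2^{d-1}.$$
Then $p,\alpha\in(0,1)$ and $n^4\le q<2n^4$.

**Types.** Each agent independently draws a type in $\{0,1\}^d$. With probability $p$ it is uniform among the strings of odd parity, which we call *loud*. Otherwise it is uniform among the strings of even parity, which we call *quiet*. No type has probability above $1/q$.

**Keys and transcripts.** A *key* is a sequence of at most $LD$ pairs, each consisting of an agent and a loud type. There are at most $(nq+1)^{LD}\le n^{6LD}$ keys. We write $\kappa\preceq\kappa'$ when $\kappa$ is a prefix of $\kappa'$, allowing equality.

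A *stage* is a key whose length is one of $0,D,\dots,(L-1)D$. For every stage $\kappa$, draw a set $S(\kappa)$ that contains each agent with probability $\alpha$, with all choices independent. These sets will be fixed as part of the market.

A *transcript* is a sequence of pairs (agent, type) with distinct agents. Its key is its subsequence of loud pairs. A transcript is *valid* if every entry $(i,z)$ satisfies two conditions:

1. The key of the preceding entries has length less than $LD$.
2. If $\kappa$ is the longest stage that is a prefix of that key, then $i\in S(\kappa)$. We call $\kappa$ the stage of the entry.

In market B, validity also requires every entry to be loud.

**Items.** A *statement* has one of two forms: "position $s$ holds agent $a$," or "bit $b$ of the type of agent $a$ is $c$." A transcript makes the $d+1$ statements that describe each of its entries. Two statements *clash* if they name different agents for the same position, or different values for the same bit of the same agent.

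For each agent $i$ and statement $\varphi$, create a set of items $X(i,\varphi)$ containing one private item. For each pair $\{(i,\varphi),(j,\psi)\}$ with $i\ne j$ and with $\varphi,\psi$ clashing, add one new item to both $X(i,\varphi)$ and $X(j,\psi)$. There are $O(n^5)$ items. For a fixed agent $i$, the sets $X(i,\varphi)$ are disjoint.

For a transcript $w$ whose last agent is $i$, let $B(w)$ be the union of $X(i,\varphi)$ over the statements $\varphi$ made by $w$. If $w$ and $w'$ have different last agents, then
$$B(w)\cap B(w')=\emptyset\iff\text{one of }w,w'\text{ is a prefix of the other}. \tag{4}$$
Indeed, their statements have no clash exactly when they list the same agents, with the same types, in all common positions.

**Valuations.** Agent $i$ of type $z$ has value 1 for any bundle containing $B(w)$ for some valid transcript $w$ that ends in $(i,z)$. All other bundles have value 0. An agent who obtains value 1 is a *winner*.

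### A.2 The Adaptive Mechanism

**Lemma 7.** *With probability $1-o(1)$ over the sets $S(\kappa)$, some SPM has expected revenue $\Omega(n)$ in market I, and some SPM that sells to at most $L^2$ agents has expected revenue $\Omega(L^2)$ in market B.*

*Proof.* The SPM keeps the transcript $u$ of its winners. Let $\kappa$ be the longest stage that is a prefix of the key of $u$. The SPM visits an unvisited agent $i\in S(\kappa)$. It stops if there is none, or if the key has length $LD$.

It offers the sets $X(i,\varphi)$ for the statements of $u$, for the statement that position $|u|+1$ holds $i$, and for all $2d$ statements about $i$'s type. None of these clashes with a statement of an earlier winner, so all the items are unsold. Each set has total price $1/(2(|u|+1)(d+1))$, divided equally among its items. Everything else is withheld.

Because of the private items, the only transcript ending in $(i,z)$ whose bundle is on offer is $u$ followed by $(i,z)$. That bundle costs $1/2$. The agent buys exactly this bundle, unless she is quiet in market B, in which case she buys nothing. A purchase reveals her type, so the SPM can update $u$.

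The types of successively visited agents are i.i.d., and we regard them as the start of an infinite i.i.d. sequence. Let $N_1,\dots,N_L$ be the numbers of draws needed for successive groups of $D$ loud types. Three estimates apply.

- The sum $\sum_\ell N_\ell$ has mean $LD/p=n/8$ and variance at most $LD/p^2=o(n^2)$. It lies in $[n/16,n/4]$ with probability $1-o(1)$.
- Among $\lfloor\alpha n/4\rfloor$ draws, the expected number of loud types is at least $3(D+\ln n)$. A Chernoff bound gives $\Pr[N_\ell>\alpha n/4]\le n^{-2/3}$.
- When a stage begins, its set is independent of the history. If at least $n/2$ agents are unvisited, the set contains at least $\alpha n/4$ of them, except with probability $e^{-\alpha n/16}\le1/n$.

Since $L\le\sqrt n$, with probability $1-o(1)$ over sets and types the SPM completes all $L$ stages and visits at least $n/16$ agents. By Markov's inequality, with probability $1-o(1)$ over the sets, this event has probability at least $1/2$ over the types. On this event there are at least $n/16$ winners in market I and exactly $L^2$ in market B. Each pays $1/2$. ∎

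### A.3 An Order Fits Only a Few Keys

Given an order of the agents, divide it into $L$ consecutive blocks of size at most $2n/L$. A *cell* is a pair $(\kappa,b)$ of a stage and a block. Its members are the agents of $S(\kappa)$ in block $b$.

A *staircase from a key $\kappa_0$* is a sequence of distinct cells $(\kappa_1,b_1),(\kappa_2,b_2),\dots$ with
$$\kappa_0\preceq\kappa_1\preceq\kappa_2\preceq\cdots,\qquad b_1\le b_2\le\cdots.$$
It has fewer than $2L$ cells. Its *load* is the sum of their numbers of members. Set
$$C=24\alpha n+18LD\log_2n.$$
A key is *exceptional* for the order if some staircase from it has load at least $C$.

**Lemma 8.** *With probability $1-o(1)$ over the sets $S(\kappa)$, every order has fewer than $n^2$ nonempty exceptional keys.*

*Proof.* Fix an order. The load of a given staircase is a sum of independent Bernoulli variables with mean at most $4\alpha n\le C/6$. By a Chernoff bound, it reaches $C$ with probability at most $2^{-C}\le n^{-18LD}$.

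A staircase is determined by its last stage together with its sequence of stage lengths and blocks. So there are at most $n^{6LD}(L^2+1)^{2L}\le n^{10LD}$ staircases. A given key is therefore exceptional with probability at most $n^{-8LD}$.

Whether a key is exceptional depends only on the sets of stages that extend it. For distinct keys of the same length, these events are independent. The probability that some order has $n$ exceptional keys of a common length is thus at most
$$n!\cdot n^{6LDn}\cdot n^{-8LDn}\le n^{-n}.$$
There are $LD\le n$ positive lengths, and the claim follows. ∎

For each market, fix sets satisfying the conclusions of Lemmas 7 and 8.

### A.4 Bounding Static Mechanisms

Consider a static-order mechanism, and fix its order and all its other random choices. Assign each winner a *witness*: the first valid transcript, in some fixed enumeration, that certifies her value of 1. By (4), any two witnesses are related by prefix. The *record* is the longest witness so far, and is initially empty.

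An *accident* occurs at agent $i$ if her pair $(i,z)$ already appears in the record, or is the last pair of an exceptional key. Her type is independent of the past, so this has conditional probability at most $(n^2+1)/q$. Some accident occurs with probability at most $2/n$. Runs with an accident therefore contribute at most 2 to expected welfare.

Until the first accident, every winner's witness properly extends the record. Assign her the cell formed by the stage of her own entry and her block. She is a member of this cell. Over successive winners, stages only extend and blocks only increase.

Suppose the first loud winner precedes any accident, and let $\kappa_0$ be the key of her witness. It ends in her pair, so it is not exceptional. Call a subsequent winner *late* if her stage has $\kappa_0$ as a prefix. We have shown:

> $(\ast)$ Until the first accident, the distinct cells of late winners form a staircase of load less than $C$.

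**Proof of Theorem 1(b).** In market I we have $D=1$. On a run without accidents, every winner after the first loud winner is therefore late. By $(\ast)$, there are fewer than $C$ of them. It remains to count the quiet winners who precede every loud winner. This is where we use item prices.

Fix the history and the prices shown to agent $i$, giving sold items infinite price. In market I, the validity of a transcript $u$ followed by $(i,z)$ does not depend on $z$. The price of its bundle has the form
$$a(u)+\sum_{b=1}^dc_b(z_b).$$
Let $a$ be the minimum of $a(u)$ over the choices of $u$ that make this transcript valid, with $a=\infty$ if there are none. By the tie-breaking rule, the agent wins exactly when her type belongs to
$$A=\Bigl\{z:a+\sum_bc_b(z_b)\le1\Bigr\}.$$

Let $z^*$ minimize every $c_b$. Each $z\in A$ other than $z^*$ has a neighbor in $A$ of the opposite parity, obtained by changing one coordinate to agree with $z^*$. Every string has $d$ neighbors, so
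$$|A\cap\text{quiet}|\le d\,|A\cap\text{loud}|+1.$$
Consequently, conditional on the history,
$$\Pr[i\text{ is a quiet winner}]\le\frac dp\Pr[i\text{ is a loud winner}]+\frac1q.$$

Multiply by the indicator that no earlier agent was a loud winner, take expectations, and sum over $i$. The expected number of quiet winners who precede every loud winner is at most $d/p+n/q$. Hence expected welfare is at most
$$\frac dp+\frac nq+1+C+2=O(\sqrt n\log n).$$
Together with Lemma 7, this proves the claim. ∎

**Proof of Theorem 2(b).** In market B every winner is loud. Before any accident, the winners who are not late all have the same stage as the first winner, so there are at most $D$ of them. By $(\ast)$, fewer than $2L$ late winners are the first late winner of their cell.

Call an agent *exposed* if no accident has occurred before her turn and she is a member of the cell of an earlier late winner. On a run without accidents, every winner not yet counted is exposed and loud.

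By $(\ast)$, every run has fewer than $C$ exposed agents. Whether an agent is exposed is determined by the types of earlier agents, so conditional on being exposed she is loud with probability $p$. Expected welfare is therefore at most $D+2L+pC+2$. Since $D=L$ and $L^3\le n/\ln n$,
$$pC=384(L+\ln n)+\frac{144L^4\log_2n}{n}=O(L).$$
Together with Lemma 7, this proves the claim. ∎

## Appendix B: Omitted Proof of Section 4

**Proof of Lemma 5.** Let $\mu(h)$ be the probability that the edge leaving $h$ is marked. Define a clock that is 0 at the root and increases along an edge $(h,x)$ by
$$\mu(h)+\mathbf 1[(h,x)\text{ is marked}].$$
Each increment is at most 2, and the expected final clock is at most $2k$.

Let $K=\lceil\sqrt{8k}\rceil$, so $3\le K\le4\sqrt k$. A node is in *epoch* $e$ if its clock lies in $[(e-1)K,eK)$. On any path, the edges leaving nodes of one epoch have total increment at most $K+2\le2K$.

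By Markov's inequality, the clock reaches $K^2$ with probability at most $1/4$. No subtree has value above $W$. Hence the marked edges leaving nodes of epochs $1,\dots,K$ carry expected reward at least $R-W/4$.

*The replay.* Give each agent an independent uniform label in $[4K]$. Order agents by label, breaking ties uniformly at random. The resulting order is uniform. A node is *eligible* if its agent's label equals its epoch.

We process epochs $e=1,\dots,K$ in turn, stopping if the pointer reaches a leaf. In epoch $e$ we visit only agents of label $e$. Let $g$ be the pointer at the start of the epoch. The *exit* of a path from $g$ is its first node that is a leaf or belongs to a later epoch. Let $\pi$ be the distribution of the exit under the tree law.

1. Without moving the pointer, draw a *rehearsal* path from $g$ to an exit according to the tree law.
2. Call a node of the rehearsal, other than its exit, a *candidate* if it is eligible and no earlier eligible node of the rehearsal is left by a marked edge.
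3. Following the static order, visit the candidates' agents at their respective nodes. Decline unmarked outcomes. At the first marked outcome $(h,x)$, accept, move from $hx$ to an exit according to the tree law, and end the epoch.

Given $g$ and the labels, let $\nu(g')$ be the probability that these steps accept an outcome and end at $g'$. We claim that $\nu(g')\le\pi(g')$.

The accepted edge $(h,x)$ must be the first marked edge that leaves an eligible node on the path from $g$ to $g'$. It is therefore determined by $g'$, and $\nu(g')=0$ if no such edge exists. To end at $g'$, the rehearsal must reach $h$, the visit must produce $x$, and the continuation must reach $g'$. Thus
$$\nu(g')\le\Pr[h\mid g]\;P(x\mid h)\;\Pr[g'\mid hx]=\pi(g'),$$
where the probabilities refer to the tree law. This justifies the last step.

4. If nothing was accepted, move the pointer to an exit drawn in proportion to $\pi-\nu$.

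The exit now has law exactly $\pi$, whatever the labels are. By induction, the starting node of each epoch follows the tree law and is independent of the labels. The same is true of that epoch's rehearsal.

*The reward.* Fix an internal node $h$ in an epoch $e\le K$. It lies on that epoch's rehearsal with the same probability that a path from the tree law reaches it.

Condition on a rehearsal containing $h$. Its nodes belong to distinct agents, so those before the exit are eligible independently, each with probability $1/(4K)$. For the analysis, draw in advance the independent outcome that a visit to each of these nodes would produce.

If $h$ is eligible, it is visited unless some other eligible node $h'$ has a marked rehearsal edge or a marked visit outcome. By a union bound, this obstruction has probability at most
$$\frac1{4K}\sum_{h'}\bigl(\mathbf 1[\text{the rehearsal edge at }h'\text{ is marked}]+\mu(h')\bigr)\le\frac{2K}{4K}=\frac12.$$
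So $h$ is visited with conditional probability at least $1/(8K)$. Its own visit outcome is independent of this event and is accepted whenever it is marked. Summing over $h$, the expected reward is at least
$$\frac{(R-W/4)^+}{8K}\ge\frac{R-W/4}{32\sqrt k}.\qquad∎$$
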